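# A Short Proof of C-Learnability for Bisimulation-Based Concept Learning in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept learning method has C-learnability if suitable training data make it return any prescribed concept, up to equivalence. Tran, Ha, Hoang, Nguyen and Nguyen established this property for their method BBCL2-MiMoD. Their theorem concerns two families of extensions of $\mathcal{ALC}$, and assumes enough individual names and a jointly satisfiable regular RBox and TBox. We give a short, self-contained proof under the same assumptions. The ABox has one individual for each satisfiable type of bounded modal depth and no role assertions. The proof needs no bisimulations, no construction of a finite universal model and no advance execution of the method. It also shows that one ABox works for all choices that the method leaves open.

## 1. Introduction

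In description logics (DLs), a concept can be learned from examples that are described by a knowledge base. We consider the following setting: given a knowledge base $KB$ and sets $E^+$, $E^-$ of individuals, find a concept $H$ such that

- $KB\models H(a)$ for all $a\in E^+$,
- $KB\not\models H(a)$ for all $a\in E^-$.

Nguyen and Szałas [8] brought bisimulation into concept learning, with a finite interpretation as the training data. For such data, Divroodi et al. [3, 4] proved C-learnability in extensions of $\mathcal{ALC}$ by means of universal interpretations, bounded bisimulation and an algorithm MiMoD that minimizes modal depth. Ten Cate and Koudijs [2] studied when finitely many examples determine a modal formula. They observed that this is always possible in a class with finitely many formulas up to equivalence. Funk et al. [6] studied fitting algorithms for expressive DLs over closed-world databases.

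Tran et al. [9] developed the method BBCL2 for the above setting and proved C-learnability of its variant BBCL2-MiMoD [9, Theorem 4.1]. Theirs is the only proof of this theorem known to us. It takes a finite universal model, partitions it in advance, and encodes both the model and the partition in an ABox. It then argues that the method recovers this model and repeats this partitioning. The existence of the model and the bound on modal depth are referred to [3].

In this paper, we write the satisfiable types themselves into the ABox. All models of the knowledge base then agree on the examples up to the relevant depth, so it does not matter which model the method picks or how it breaks ties.

The ingredients have earlier sources. Types of bounded depth and disjoint unions are standard in modal logic [1, 5]. The plan of realizing all satisfiable concepts of bounded depth comes from [3], as does the substance of Lemma 4.1 below. We prove that lemma directly, by the level-by-level argument familiar from Hennessy and Milner [7].

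Section 2 fixes the notation and Section 3 recalls the method. Section 4 contains the proof, and Section 5 compares it with the original one.

## 2. Preliminaries

### 2.1. Syntax

We work in the framework of [9, Section 4]. A finite signature $\Sigma$ consists of a set $\Sigma_I$ of individuals, of concept names, and of role names, some of which are declared *simple*. (Non-Boolean discrete attributes, for which [9] does not define modal depth, are treated in Remark 4.1.) Let $k$ be a constant and $\Phi\subseteq\{I,F,N_k,Q_k,\mathsf{Self}\}$. A *role* is a role name $r$ or, if $I\in\Phi$, an inverse $r^-$, which is simple when $r$ is.

**Definition 2.1. (Atoms, Prefixes and Concepts)**
Let $R$ range over roles and $n$ over $\{0,\dots,k\}$.

- The *atoms* are the concept names, $\exists r.\mathsf{Self}$ (if $\mathsf{Self}\in\Phi$), ${\le}1\,R$ (if $F\in\Phi$), and ${\ge}n\,R$, ${\le}n\,R$ (if $N_k\in\Phi$ and $R$ is simple).
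- The *prefixes* are $\exists R$ and $\forall R$, as well as ${\ge}n\,R$, ${\le}n\,R$ (if $Q_k\in\Phi$ and $R$ is simple).
- The *concepts* of $\mathcal L_{\Sigma,\Phi}$ are built from $\top$, $\bot$ and atoms by $\neg$, $\sqcap$, $\sqcup$ and by forming $q.D$ from a prefix $q$ and a concept $D$. □

Concept names, $\exists r.\mathsf{Self}$, $\top$ and $\bot$ have *(modal) depth* 0, and the other atoms have depth 1. A Boolean combination has the largest depth of its arguments, and a prefix adds 1.

A *knowledge base* $\langle\mathcal R,\mathcal T,\mathcal A\rangle$ consists of three finite sets:

- an RBox $\mathcal R$ of axioms $R_1\circ\dots\circ R_h\sqsubseteq r$ with $h\geq 1$, and axioms stating reflexivity, irreflexivity, symmetry, transitivity or disjointness of roles,
- a TBox $\mathcal T$ of concept inclusions $D\sqsubseteq D'$,
- an ABox $\mathcal A$ of assertions such as $r(a,b)$ and $D(a)$, where $D$ is any concept.

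### 2.2. Semantics

Interpretations, models and entailment are standard. A concept is *satisfiable* w.r.t. $\mathcal R$ and $\mathcal T$ if it is non-empty in some model of both. Two concepts are *equivalent* w.r.t. $\mathcal R$ and $\mathcal T$ if they coincide in all such models. We say that $D$ *implies* $D'$ if $D^{\mathcal I}\subseteq D'^{\mathcal I}$ in every interpretation $\mathcal I$.

The RBoxes in [9, Theorem 4.1] are *regular*. In [9], this notion comes with two guarantees. Satisfiability of knowledge bases is decidable and, if $\Phi\subseteq\{I,\mathsf{Self}\}$ or $\Phi\subseteq\{F,N_k,Q_k,\mathsf{Self}\}$, a finite model of any satisfiable knowledge base can be constructed. We keep these standing assumptions. In the proof of Theorem 4.1, their only purpose is to make the steps of the method executable.

## 3. Concept Learning for Knowledge Bases

Let $A_d$ be the concept name serving as the decision attribute, and let $\Sigma^\dagger\subseteq\Sigma\setminus\{A_d\}$ and $\Phi^\dagger\subseteq\Phi$. Concepts are learned in $\mathcal L^\dagger=\mathcal L_{\Sigma^\dagger,\Phi^\dagger}$. The input is a pair $E=\langle E^+,E^-\rangle$ and a satisfiable knowledge base $KB$. By the convention of [9], $A_d$ occurs in $KB$ only in the *labels* $A_d(a)$ for $a\in E^+$ and $\neg A_d(a)$ for $a\in E^-$.

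### 3.1. Partitioning the Domain

Let $\mathcal I$ be a finite interpretation. A concept $D$ *divides* a set $Y\subseteq\Delta^{\mathcal I}$ if $Y$ meets both $D^{\mathcal I}$ and its complement. A partition of $\Delta^{\mathcal I}$ is *consistent* with $E$ if no block contains the interpretations of both a positive and a negative example.

*Granulation* maintains a partition and, for each block $Y$, a concept $C_Y$ with $C_Y^{\mathcal I}=Y$. It starts with the single block $\Delta^{\mathcal I}$ and the concept $\top$. At any moment, the *selectors* are

- the atoms of $\mathcal L^\dagger$,
- the concepts $q.C_Z$, where $q$ is a prefix of $\mathcal L^\dagger$ and $Z$ is a current or earlier block.

(The list in [9, Figure 3] omits some number restrictions that hold everywhere or nowhere in $\mathcal I$. These divide nothing, so including them makes no difference.)

In one step, among all pairs of a current block $Y$ and a selector $D$ dividing it, a pair with $D$ of least depth is chosen. The block $Y$ is replaced by its two parts, with the concepts $C_Y\sqcap D$ and $C_Y\sqcap\neg D$. Granulation stops when the partition is consistent with $E$ or no step is possible.

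### 3.2. The BBCL2-MiMoD Method

We keep the step numbers of [9] and put $\bigsqcap\emptyset=\top$.

- **Step 1.** Set $\mathbb C:=\emptyset$ and $E_0^-:=\emptyset$.
- **Step 2.** Construct a finite model $\mathcal I$ of $KB$. The first candidate is the *skeleton interpretation*, whose elements are the individuals in the ABox and whose facts are its assertions $A(a)$ and $r(a,b)$, for concept names $A$ and role names $r$.
- **Step 3.** Granulate $\Delta^{\mathcal I}$.
- **Step 4.** Consider in turn each block $Y$ with a negative example and no positive one. If $KB\models\neg C_Y(a)$ for all $a\in E^+$, and $KB\not\models\bigsqcap\mathbb C\sqsubseteq\neg C_Y$, then add $\neg C_Y$ to $\mathbb C$ and add the negative examples in $Y$ to $E_0^-$.
- **Step 5.** If $E_0^-=E^-$, jump to Step 8.
- **Steps 6 and 7.** Try other models, and then disjunctions of rejected candidates. (These steps will not be reached.)
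- **Step 8.** Go through $\mathbb C$, deleting $D$ whenever $KB\not\models\bigsqcap(\mathbb C\setminus\{D\})(a)$ for all $a\in E^-$.
- **Step 9.** Return an equivalent normal form of $\bigsqcap\mathbb C$.

## 4. On C-Learnability of BBCL2-MiMoD

The following is [9, Theorem 4.1], with the conclusion stated for every execution.

**Theorem 4.1.** Let $\Phi\subseteq\{I,\mathsf{Self}\}$ or $\Phi\subseteq\{F,N_k,Q_k,\mathsf{Self}\}$, and let $\Phi^\dagger\subseteq\Phi$ and $\Sigma^\dagger\subseteq\Sigma\setminus\{A_d\}$. Let $\mathcal R$ be a regular RBox and $\mathcal T$ a TBox in $\mathcal L_{\Sigma,\Phi}$ with $\langle\mathcal R,\mathcal T,\emptyset\rangle$ satisfiable, and let $C$ be a concept of $\mathcal L^\dagger$. If $\Sigma_I$ is big enough, then there are an ABox $\mathcal A$ in $\mathcal L_{\Sigma,\Phi}$ and sets $E^+,E^-\subseteq\Sigma_I$ such that every execution of BBCL2-MiMoD on $\langle\mathcal R,\mathcal T,\mathcal A\rangle$ and $\langle E^+,E^-\rangle$ returns a concept equivalent to $C$ w.r.t. $\mathcal R$ and $\mathcal T$.

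To make "big enough" explicit, let $\mathcal L^\dagger$ have $\alpha$ atoms and $\beta$ prefixes, and put $s_0=\alpha$ and $s_{j+1}=\alpha+\beta\cdot2^{2^{s_j}}$. If $C$ has depth $d$, then $2^{s_d}$ individuals suffice.

The proof uses one lemma.

**Lemma 4.1.** Let $\mathcal I$ be a finite interpretation in which a concept $C$ of $\mathcal L^\dagger$ of depth $d$ holds at all positive examples and at no negative one. Then every granulation of $\Delta^{\mathcal I}$ stops at a partition that is consistent with $E$ and whose concepts $C_Y$ have depth at most $d$.

**Proof:**
Prolong the granulation, ignoring consistency, until no step is possible. For $j\ge0$, let $P_j$ be the first partition in this sequence at which no selector of depth at most $j$ divides a current block. Up to that moment only selectors of depth at most $j$ have been chosen, so all concepts $C_Y$ created so far have depth at most $j$. For $j\ge1$, $P_{j-1}$ occurs no later than $P_j$. Hence each $q.C_Z$ with $Z\in P_{j-1}$ is a selector of depth at most $j$ at $P_j$, and so divides no block of $P_j$.

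We show by induction on $D$, for all $j$ at once, that *no concept $D$ of $\mathcal L^\dagger$ of depth at most $j$ divides a block of $P_j$*. Atoms are selectors, and the Boolean cases are immediate. Let $D=q.D'$, so that $j\ge1$. Choose $X$ and $t$ as follows.

| $q$ | $X$ | $t$ | selectors for $Z\in P_{j-1}$ |
|---|---|---|---|
| $\exists R$ | $D'^{\mathcal I}$ | $1$ | $\exists R.C_Z$ |
| $\forall R$ | $(\neg D')^{\mathcal I}$ | $1$ | $\exists R.C_Z$ |
| ${\ge}n\,R$ | $D'^{\mathcal I}$ | $n$ | ${\ge}l\,R.C_Z$ for $0\le l\le n$ |
| ${\le}n\,R$ | $D'^{\mathcal I}$ | $n+1$ | ${\le}l\,R.C_Z$ for $0\le l\le n$ |

Let $c(x,W)$ be the minimum of $t$ and the number of $R$-successors of $x$ in $W$. Whether $x\in D^{\mathcal I}$ depends only on $c(x,X)$. By induction, $X$ is a union of blocks of $P_{j-1}$, so

$$c(x,X)=\min\Big(t,\sum_{Z\in P_{j-1},\ Z\subseteq X}c(x,Z)\Big).$$

Each $c(x,Z)$ is determined by which selectors in the last column hold at $x$, and these divide no block of $P_j$. Hence neither does $D$, which completes the induction.

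In particular, $C$ divides no block of $P_d$, so $P_d$ is consistent with $E$. The actual granulation therefore stops at a consistent partition no later than $P_d$. □

**Proof of Theorem 4.1.** Let $d$ be the depth of $C$. Call a concept *shallow* if it belongs to $\mathcal L^\dagger$ and has depth at most $d$.

*The types.* Working in $\mathcal L^\dagger$, let $S_0$ be the set of atoms of depth 0. Let $S_{j+1}$ consist of all atoms and all concepts $q.B$, where $q$ is a prefix and $B$ runs through Boolean combinations of $S_j$, one for each Boolean function. By induction, $S_j$ has at most $s_j$ members, and every concept of depth at most $j$ is equivalent to a Boolean combination of them.

A *type* is a conjunction that contains, for each member of $S_d$, either that member or its negation. Every element of every interpretation satisfies exactly one type. For every shallow $D$, each type implies $D$ or implies $\neg D$.

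*The ABox.* Let $\tau_1,\dots,\tau_m$ be the types satisfiable w.r.t. $\mathcal R$ and $\mathcal T$. Then $1\le m\le2^{s_d}$. Take distinct individuals $a_1,\dots,a_m$ and put

$$\mathcal A_0=\{\tau_1(a_1),\dots,\tau_m(a_m)\},\qquad E^+=\{a_i\mid\tau_i\text{ implies }C\},\qquad E^-=\{a_1,\dots,a_m\}\setminus E^+.$$

Let $\mathcal A$ be $\mathcal A_0$ together with the labels, and let $KB=\langle\mathcal R,\mathcal T,\mathcal A\rangle$. (If one lets $\mathcal T$ mention $A_d$, contrary to the convention of Section 3, then omit the labels and leave $A_d$ unchanged in the next paragraph.)

To see that $KB$ is satisfiable, choose for each $i$ a model of $\mathcal R$ and $\mathcal T$, finite or not, with an element $x_i$ satisfying $\tau_i$. Form the disjoint union of these models. Every element keeps its successors along every role and hence, by induction, satisfies the same concepts as before. So $\mathcal T$ holds. Every path of roles stays in one component, so $\mathcal R$ holds. Interpreting $a_i$ as $x_i$, the other individuals arbitrarily, and $A_d$ as the extension of $C$ gives a model of $KB$.

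In every model of $KB$, the individual $a_i$ satisfies $\tau_i$, which decides all shallow concepts. Thus, for every model $\mathcal I$ of $KB$ and every shallow $D$,

$$a_i^{\mathcal I}\in D^{\mathcal I}\iff\tau_i\text{ implies }D\iff KB\models D(a_i).\tag{1}$$

*The execution.* Let $\mathcal I$ be whichever model Step 2 supplies. By (1), $C$ holds in $\mathcal I$ at all positive examples and at no negative one. By Lemma 4.1, Step 3 yields a consistent partition with shallow concepts $C_Y$. Call a block *negative* if it contains a negative example.

Each negative block $Y$ passes both tests of Step 4. It passes the first by (1), since it contains no positive example. It passes the second because $\mathbb C$ so far contains only concepts $\neg C_Z$ for other blocks $Z$, so any element of $Y$ satisfies $\bigsqcap\mathbb C\sqcap C_Y$. Hence $E_0^-=E^-$, and the execution jumps to Step 8.

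That step deletes no $\neg C_Y$. Indeed, a negative example in $Y$ satisfies $\bigsqcap(\mathbb C\setminus\{\neg C_Y\})$ in $\mathcal I$, and by (1) this is entailed by $KB$. The result is therefore a normal form of

$$H=\bigsqcap\{\neg C_Y\mid Y\text{ is a negative block}\}.$$

The concepts $H$ and $C$ are shallow and hold in $\mathcal I$ at the same examples, namely the positive ones. By (1), each $\tau_i$ implies both of them or the negations of both. Every element of a model of $\mathcal R$ and $\mathcal T$ satisfies some $\tau_i$, so $H$ and $C$ are equivalent w.r.t. $\mathcal R$ and $\mathcal T$. □

**Example 4.1.** Let $\mathcal R=\mathcal T=\emptyset$, $\Sigma^\dagger=\{A,B\}$ and $C=\neg A$. The types are the four truth assignments to $A$ and $B$. Dividing first by $A$ gives the result $\neg A$. Dividing first by $B$, and then both halves by $A$, gives the equivalent result $\neg(B\sqcap A)\sqcap\neg(\neg B\sqcap A)$.

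For comparison, build the ABox of [9] from the four-element universal model and the first granulation. It never entails $\neg B(a)$. If the method now follows the second granulation, Step 8 deletes $\neg(\neg B\sqcap A)$, and the result $\neg(B\sqcap A)$ is not equivalent to $C$. That ABox thus depends on how ties are broken. □

**Remark 4.1. (Unused Symbols and Discrete Attributes)**
As in the construction of [9], our number of individuals depends on $\mathcal L^\dagger$. It never exceeds the number used there, because that construction names every element of a model realizing all the pairwise disjoint types $\tau_i$.

One may want a bound that depends only on the sizes of $\mathcal R$, $\mathcal T$ and $C$. One may also want discrete attributes with possibly infinite domains, where $A=v$ is an atom of depth 0 and the skeleton interpretation reads off the assertions $(A=v)(a)$. A small addition gives both.

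Call an atom or prefix *relevant* if all its names and values occur in $\mathcal R$, $\mathcal T$ or $C$. Define shallow concepts and types using only the finitely many relevant atoms and prefixes, and take a smallest finite model of the resulting $KB$. In this model, make the names not occurring in $KB$ empty, make attributes undefined wherever their value does not occur in $KB$, and restrict $A_d$ to the positive examples. It remains a model. Name its other elements by fresh individuals, and add to $\mathcal A$ all true assertions $\top(a)$, $A(a)$, $(A=v)(a)$ and $r(a,b)$ about these individuals and the $a_i$.

This model is now the skeleton interpretation, so Step 2 uses it. A selector with an irrelevant atom or prefix holds everywhere or nowhere in it and is never chosen. The rest of the proof therefore applies unchanged. Up to renaming, there are finitely many triples $\mathcal R,\mathcal T,C$ of given sizes. So, for the constant $k$, the number of individuals is bounded by a function of those sizes. □

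## 5. Discussion and Conclusion

Our proof shares with [9] the plan of bounding the depth of the result and providing enough examples for that depth. It is simpler in three respects.

- **No model is encoded.** The original proof constructs a finite universal model, copies it into the ABox and recovers it as the skeleton interpretation. The proof of Theorem 4.1 only checks that $m$ concept assertions are jointly satisfiable. Every model of them is then universal.
- **No execution is repeated.** The original ABox contains the output of an advance granulation, which the method must reproduce. Ours is defined without reference to the method, and the equivalence (1) settles the instance checks of Steps 4 and 8 as well as the correctness of the result.
- **The depth bound is proved directly.** The original proof passes to the MiMoD algorithm and uses a lemma of [3], together with a further fact from the proof of that lemma. Here one induction on concepts suffices.

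The same ABox works for every model chosen at Step 2 and every way of breaking ties at Step 3. In particular, the randomization suggested for these steps in [9] preserves C-learnability. Like the original theorem, this concerns the possibility of correct learning and not its efficiency, since our bound on the number of examples is non-elementary in the depth of the target.
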